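# Noise Amplification by Masking, Without the Field Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking protects a secret from side-channel attacks by splitting it into $k$ random shares. Duc, Faust and Standaert conjectured that if each share leaks mutual information $I$, then an attack needs about $I^{-k}$ measurements, whatever the size of the field. This is known for groups whose order is a power of two, which excludes the prime moduli of lattice-based cryptography. We prove it for every finite group. For abelian groups we determine the exact rate of amplification, and show that it depends only on the smallest prime dividing the order. We also obtain bounds with no dependence on the field size for Shamir's scheme, and for entire circuits with a leak-free source of sharings of zero. Parts of the proofs resemble a variance argument that explains why end-to-end training fails on parities of images.

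## 1 Introduction

The power consumption of a device is a noisy function of the values it handles. The standard defense is masking [6, 14, 22], in which a secret $S$ from a finite group $G$ is stored as a sum of $k$ random shares. An evaluator can estimate the mutual information $I_i$ between the $i$'th share and its leakage. Estimating what the whole leakage $L$ reveals about $S$ is far more expensive, so one would like to deduce it from the $I_i$.

Duc, Faust and Standaert [9] proved a bound in which each share contributes a factor of order $|G|\sqrt{I_i}$. They conjectured that both the group size and the square root are artifacts of the proof. In terms of information, the conjecture asks for absolute constants $C,c$ such that

$$I(S;L)\le C\prod_{i=1}^k (c\,I_i). \tag{1}$$

Ito, Ueno and Homma [15] and Masure, Rioul and Standaert [19] obtained (1) with $C$ of order $|G|$. Béguinot et al. [2] removed this factor when $|G|$ is a power of two, using the version of Mrs. Gerber's lemma in [16]. For other groups, the bounds we know of either keep a factor $|G|$, or pass through total variation [11] and lose half of the exponent. The open case includes the post-quantum standards ML-KEM and ML-DSA, whose moduli are the primes $3329$ and $8380417$.

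Our setting is suggested by the work of Shalev-Shwartz, Shamir and Shammah [23] on learning the parity of the labels of $k$ independent images. They measure the signal in a gradient by a variance, and use two facts. Correlations multiply across the $k$ images, and Bessel's inequality bounds the total signal over an orthogonal family, however large the family is. Masure et al. [18] recognized a masked secret in this example, and used it to explain why neural attacks train slowly. Similar facts appear in our analysis of an attacker who already knows the leakage model. The difficulty is that mutual information is not a variance, and converting one into the other costs a factor $|G|$. We avoid this cost by weighting or truncating the variance.

In Section 2, we prove (1) for every finite group, with $C=1$ and $c=2$. No smaller $c$ works for all groups.

In Section 3, we turn to abelian groups. For prime moduli larger than $3$ the base improves to $c=1$, which is again optimal. More generally, we find the worst-case value of $I(S;L)$ at every noise level, up to a factor depending on neither $G$ nor $k$.

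In Section 4, we drop the group structure and treat threshold schemes, in which any $k$ of $n$ shares determine the secret. Section 5 treats a complete masked computation. All logarithms are natural.

## 2 Additive Masking in an Arbitrary Group

Let $G$ be a finite group, written additively. The shares $X_1,\dots,X_k$ are independent and uniform on $G$, and $S=X_1+\dots+X_k$. Share $i$ passes through an arbitrary channel, independently of the others, and produces $L_i$. We write $L=(L_1,\dots,L_k)$ and $I_i=I(X_i;L_i)$.

Let $\mathbb E_x$ denote the uniform average. A *density* is a function $f\ge0$ with $\mathbb E_xf=1$. Define

$$\varphi(y)=y\log y-y+1,\qquad D(f)=\mathbb E_x\varphi(f(x)),\qquad (f*g)(s)=\mathbb E_x f(x)g(-x+s).$$

The posterior densities $f_i(x)=|G|\Pr[X_i=x\mid L_i]$ are independent random functions. The posterior density of $S$ is $h=f_1*\dots*f_k$. Thus $I_i=\mathbb E D(f_i)$ and $I(S;L)=\mathbb E D(h)$.

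### 2.1 Two Examples

Suppose first that each share is revealed with probability $\gamma$, and is otherwise erased. Then $I(S;L)=\gamma^k\log|G|$, while the expected variance of $h$ is $\gamma^k(|G|-1)$. The variance gives far too much weight to rare, sharply peaked posteriors.

Suppose next that $G=\mathbb Z_2$, and each share is flipped with probability $(1-b)/2$ for a small $b$. Then $I_i\approx b^2/2$ and $I(S;L)\approx b^{2k}/2$. The variance of $h$ is $b^{2k}$, which is the right order. Its total variation distance from uniform is $b^k/2$, which has only half the exponent.

### 2.2 Analysis

The examples call for a quantity that is quadratic near $f=1$ and roughly linear for large $f$. The weighted square $(f-1)^2/(1+t(f-1))$ has this shape, and it still obeys a product rule.

**Lemma 1.** *Let $f_1,\dots,f_k$ be densities, let $h=f_1*\dots*f_k$, and let $t_1,\dots,t_k\in[0,1)$. Put $a_i=(f_i-1)^2/(1+t_i(f_i-1))$. Then at every point of $G$,*

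$$\frac{(h-1)^2}{1+t_1\cdots t_k\,(h-1)}\le a_1*\dots*a_k .$$

Relative entropy is an average of these weighted variances over $t$. This leads to the conjectured bound.

**Theorem 1.** *For every finite group and all leakage channels,*

$$I(S;L)\le\prod_{i=1}^k(2I_i).$$

Both statements are proved in Appendix A.1. In the second example the bound is asymptotically tight up to an overall factor of $2$, so the base cannot be lowered.

To translate this into a number of measurements, consider a key drawn uniformly from a set $\mathcal K$. Each of $N$ executions handles a freshly shared secret. This secret is determined by the key and a random public input, and is uniform for every fixed key. The executions reveal at most $N\cdot I(S;L)$ about the key. By Fano's inequality, used as in [7], recovering it with probability $\alpha\ge1/|\mathcal K|$ requires

$$N\ \ge\ \frac{\mathrm{kl}(\alpha\,\|\,1/|\mathcal K|)}{\prod_i(2I_i)},$$

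where $\mathrm{kl}$ is the binary relative entropy.

The weighted variances and their integral relation to relative entropy are known (see [20]). The weight $t=1/3$ appears in the classical proof of Pinsker's inequality [17]. What we add is their behavior under convolution. When $G$ is abelian and $|G|$ is a power of two, the bound of [2] is somewhat sharper than Theorem 1.

## 3 Prime Moduli and the Optimal Rate

### 3.1 Example

Take the ML-DSA modulus, four shares, and $I_i=0.01$. The bound $\log(1+|G|\prod_i2I_i)$ of [19] is about $0.85$, which is weaker than the trivial bound $0.01$. Theorem 1 gives $1.6\cdot10^{-7}$.

However, Theorem 1 gives no amplification once $I_i\ge1/2$. Some such restriction is unavoidable in $\mathbb Z_{2^r}$, where the lowest bits of the shares determine the lowest bit of the secret. A group of prime order has no nontrivial subgroup to exploit, and we should expect more from it.

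### 3.2 Analysis

Let $G$ be abelian, and write $\hat f(\chi)=\mathbb E_xf(x)\chi(x)$ for a character $\chi$. Like [23], we measure signal by a squared correlation:

$$\mathrm{Sig}_i=\max_{\chi\ne1}\ \mathbb E\,|\hat f_i(\chi)|^2 .$$

Squared correlations multiply across shares, but summing over the $|G|-1$ characters would bring back the group size. Instead, we truncate the posterior of one share and apply Bessel's inequality to it.

**Lemma 2.** *Let $\kappa\ge1$, and suppose that $\mathrm{Sig}_i\le\rho_i$ and $I_i\le\kappa\rho_i$ for all $i$. Then $I(S;L)\le8^\kappa\prod_i\rho_i$.*

It remains to bound the signal by the information. For a prime $p$, let $J$ be uniform on $\mathbb Z_p$, let $\omega=\exp(2\pi\sqrt{-1}/p)$, and define

$$\rho_p(I)=\sup\Big\{\mathbb E\big|\mathbb E[\omega^J\mid Y]\big|^2:\ I(J;Y)\le I\Big\}.$$

The supremum is over channels from $J$ to $Y$.

**Lemma 3.** *If $p$ is the smallest prime dividing $|G|$, then $\mathrm{Sig}_i\le\rho_p(I_i)$. If $p\ge5$, then also $\mathrm{Sig}_i\le I_i$.*

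Taking $\rho_i=I_i$ and $\kappa=1$ in Lemma 2 gives (1) with base $1$.

**Theorem 2.** *If $G$ is abelian and its order is coprime to $6$, then $I(S;L)\le8\prod_{i=1}^kI_i$.*

The same lemmas determine the rate at every noise level.

**Theorem 3.** *Let $G$ be abelian, and let $p$ be the smallest prime dividing $|G|$. Let $\mathcal M_k(G,I)$ be the supremum of $I(S;L)$ over channels with $I_1,\dots,I_k\le I$. Then*

$$\tfrac12\,\rho_p(I)^k\ \le\ \mathcal M_k(G,I)\ \le\ 8^{\max\{2,4I\}}\,\rho_p(I)^k .$$

*Moreover, $\rho_p(I)\le1-\frac14e^{-2I}$ whenever $I\le\log(p/2)$. For $p\ge5$, we have $\rho_p(I)/I\to1$ as $I\to0$.*

The proofs are in Appendices A.2–A.4. The last claim shows that the base in Theorem 2 is optimal. The preceding one shows that masking in a prime field amplifies even when each share leaks all but one of its bits. In that range, $O(e^{2I}(1+I+\log(1/\delta)))$ shares give $I(S;L)\le\delta$, for every $p$.

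Fourier analysis was used in a related way in [4, 12], for leakage of a bounded number of bits and for specific physical leakage functions. The role of subgroups was identified in [11]. A bound on the number of leaked bits controls the variance of the posterior directly. A bound on mutual information does not, which is why Lemma 2 is needed.

## 4 Threshold Schemes

### 4.1 Setup

Now let $X_1,\dots,X_n$ take values in a finite alphabet, and let $2\le k\le n$. We assume that:

1. given $S$, any $k-1$ shares are independent and uniform;
2. without conditioning on $S$, any $k$ shares are independent and uniform.

Shamir's scheme over $\mathbb F_q$, with a uniform secret and threshold $k$, satisfies both conditions. Each share again leaks through its own independent channel.

The usual approach compares each channel with one that reveals its input with some fixed probability [8, 21]. Consider the channel reporting whether $X_i=0$. Its information is only about $(\log q)/q$. Yet it separates two inputs perfectly, so the comparison requires probability $1$ and gives nothing.

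### 4.2 Analysis

We let the contraction depend on the input. For a channel, let $W_x$ be its output law on input $x$, and let $Q=\mathbb E_xW_x$. Put

$$f_\ell(x)=\frac{dW_x}{dQ}(\ell),\qquad \varepsilon(x)=\mathrm{KL}(W_x\|Q),\qquad I=\mathbb E_x\varepsilon(x).$$

Here $f_\ell$ is the posterior density given the output $\ell$, and $I$ is the information at a uniform input. We write $\mathbb E_\ell$ for expectation under $Q$, and $\mathrm{Ent}(H)=\mathbb E_\ell[H\log H]-(\mathbb E_\ell H)\log\mathbb E_\ell H$.

**Lemma 4.** *For every function $F\ge0$ on the alphabet, $H(\ell)=\mathbb E_x[f_\ell(x)F(x)]$ satisfies*

$$\mathrm{Ent}(H)\le8\,\mathbb E_x\big[(\varepsilon(x)+I)\,\varphi(F(x))\big].$$

Applying the lemma repeatedly produces a product of weights over $k$ shares. Its expectation factors, by the second assumption.

**Theorem 4.** *Under the two assumptions above,*

$$I(S;L)\le16^{k-1}\sum_{T\subseteq[n],\,|T|=k}\ \prod_{i\in T}I_i .$$

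*In particular, if every $I_i\le I$, then $I(S;L)\le(44\,nI/k)^k$.*

The proofs are in Appendices A.5 and A.6. Thus Shamir's scheme of any constant rate $k/n$, over any field, tolerates a small constant amount of information per share. The exponent $k$ cannot be improved, as erasure leakage shows. The chain-rule recursion follows the pattern of [21], with Lemma 4 replacing a fixed contraction coefficient.

## 5 Masked Circuits

### 5.1 Setup

Consider an arithmetic circuit over a finite field, with $m$ nodes including its inputs. Its gates are additions, multiplications and unary affine maps. By inserting identity gates, we may assume that fan-out is at most two and that the two parents of a binary gate are distinct.

We use a compiler in the style of [13, 22]. Each node $g$ holds a $k\times k$ array $Z^g$ whose entries sum to its value. The $k$ row sums are its shares. An input arrives as a uniformly random array with the correct sum.

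A gate whose parents have shares $(a_i)$ and $(b_i)$ first forms an array $Y$:

- For multiplication, $Y_{ij}=a_ib_j$.
- For addition, $Y$ is diagonal with $Y_{ii}=a_i+b_i$.
- For the map $x\mapsto\alpha x+\gamma$, $Y$ is diagonal with $Y_{ii}=\alpha a_i+\gamma\mathbf 1_{[i=1]}$.

It then sets $Z^g=Y+R$, where $R$ is a fresh, uniformly random array with sum zero. As in [13], the source of $R$ does not leak internally, although its outputs do.

For every entry $(i,j)$ of every node, the following values leak wherever they exist: the operands, $Y_{ij}$, $R_{ij}$, $Z^g_{ij}$, and the partial sum $Z^g_{i1}+\dots+Z^g_{ij}$. Each passes through its own independent channel, whose information at a uniform input is at most $I$.

### 5.2 Analysis

The values inside a circuit need not be uniform, so we need a bound for a fixed secret. Since Lemma 1 holds pointwise, it provides one. Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

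**Lemma 5.** *In the setting of Section 2, for $k\ge2$ and every $s\in G$,*

$$\mathrm{Hel}^2(P_{L\mid S=s},P_L)\le\tfrac92\prod_{i=1}^{k-1}(2I_i).$$

**Theorem 5.** *Let $k\ge2$. For any two inputs of the circuit, the laws $P,P'$ of the entire leakage satisfy*

$$\mathrm{Hel}^2(P,P')\le126\,m\,(18kI)^{k-1}.$$

The proofs are in Appendix A.7. Squared Hellinger distance is subadditive over independent executions. Distinguishing two inputs with constant advantage therefore takes $\Omega\big(m^{-1}(18kI)^{-(k-1)}\big)$ executions. The product $kI$ reflects the fact that a multiplication uses each share $k$ times, which horizontal attacks exploit [1].

Earlier circuit bounds without the field size [10, 5] are stated in total variation, and converting them to mutual information costs a square root. The bounds in [3] use Doeblin coefficients, which are vacuous for the channel of Section 4.1.

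## 6 Summary

The information that a masked secret leaks is bounded by a product over its shares, and the size of the group plays no role. This proves the conjecture of Duc, Faust and Standaert for additive encodings in every finite group, with the optimal rate in the abelian case. Similar bounds hold for threshold schemes and for circuits. All our results assume independent leakage channels. The circuit bound also assumes a leak-free source of sharings of zero, and we have not removed that assumption.

## A Proofs

Throughout, $\tau$ is a random variable with density $2(1-t)$ on $[0,1)$. The facts about $\varphi$ that we need are collected in Lemma 6, in Appendix B. For any channel,

$$\mathbb E_xf_\ell(x)=1,\qquad \mathbb E_\ell f_\ell(x)=1,\qquad \mathbb E_\ell\,\varphi(f_\ell(x))=\varepsilon(x).$$

### A.1 Proof of Lemma 1 and Theorem 1

Put $u_i=f_i-1$. The convolution of a mean-zero function with a constant is zero, in either order. Hence

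$$u_1*\dots*u_k=h-1,\qquad (1+t_1u_1)*\dots*(1+t_ku_k)=1+t_1\cdots t_k(h-1).$$

A $k$-fold convolution at $s$ is the average of a product over the tuples $(x_1,\dots,x_k)$ with sum $s$. Since $u_i^2=a_i(1+t_iu_i)$, the Cauchy–Schwarz inequality for this average gives

$$(h-1)^2\le(a_1*\dots*a_k)\cdot\big(1+t_1\cdots t_k(h-1)\big).$$

This is Lemma 1.

Now take $t_1,\dots,t_k$ to be independent copies of $\tau$. Average the inequality of Lemma 1 over them and over $s\in G$. The mean of a convolution is the product of the means, so by Lemma 6(a) the right side becomes $\prod_i2D(f_i)$. Since $t_1\cdots t_k\le t_1$, Lemma 6(e) shows that the left side is at least $D(h)$. Therefore

$$D(h)\le\prod_{i=1}^k2D(f_i).$$

The $f_i$ are independent, so taking expectations proves Theorem 1. ∎

### A.2 Proof of Lemma 2

Let $M=\max\{4,(e^{2\kappa}-1)/(2\kappa)\}$. We first record two inequalities, valid for all $y\ge0$:

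$$2\kappa\,(y-M)_+\le\varphi(y),\qquad (\min\{y,M\}-1)^2+M(y-M)_+\le M\varphi(y). \tag{2}$$

The first follows from Lemma 6(d) with $\lambda=2\kappa$. For $y\le M$, the second follows from Lemma 6(b), since $\frac23(M+2)\le M$. For $y>M$, its left side has slope $M$ and its right side has slope $M\log y\ge M$.

Let $A_j=\mathbb E D(f_j*\dots*f_k)$. We show by downward induction that

$$A_j\le2M\kappa\prod_{i\ge j}\rho_i.$$

This holds for $A_k=I_k\le\kappa\rho_k$. For $j<k$, put

$$r=f_{j+1}*\dots*f_k,\qquad g=\min\{f_j,M\},\qquad b=f_j-g,\qquad \mu=\mathbb E_xg>0,\qquad \beta=\mathbb E_xb=1-\mu .$$

By convexity of $D$,

$$D(f_j*r)\le\mu\,D\big((g/\mu)*r\big)+\beta\,D\big((b/\beta)*r\big), \tag{3}$$

where the last term is omitted if $\beta=0$.

The density $(b/\beta)*r$ is an average of translates of $r$, so the second term is at most $\beta D(r)$. By (2), $\mathbb E\beta\le I_j/(2\kappa)\le\rho_j/2$. Since $\beta$ and $r$ are independent, this term has expectation at most $\rho_jA_{j+1}/2$.

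By Lemma 6(c) and Parseval's identity, the first term of (3) is at most

$$\frac1\mu\sum_{\chi\ne1}|\hat g(\chi)|^2\prod_{i>j}|\hat f_i(\chi)|^2 .$$

Take the expectation over $L_{j+1},\dots,L_k$, and use $\sum_{\chi\ne1}|\hat g(\chi)|^2=\mathrm{Var}_x(g)$. The result is at most $\mu^{-1}\mathrm{Var}_x(g)\prod_{i>j}\rho_i$. Since $\mathrm{Var}_x(g)\le\mathbb E_xg^2\le M\mu$, inequality (2) gives

$$\frac{\mathrm{Var}_x(g)}\mu=\mathrm{Var}_x(g)+\beta\,\frac{\mathrm{Var}_x(g)}\mu\le\mathbb E_x(g-1)^2+M\beta\le M\,D(f_j).$$

Altogether, $A_j\le M\kappa\prod_{i\ge j}\rho_i+\rho_jA_{j+1}/2$, which completes the induction. Finally, $2M\kappa=\max\{8\kappa,e^{2\kappa}-1\}\le8^\kappa$ for $\kappa\ge1$. ∎

### A.3 Proof of Lemma 3

For $\lambda>0$ and an integer $r\ge2$, define

$$\Phi_r(\lambda)=\frac1r\sum_{j=0}^{r-1}e^{\lambda\cos(2\pi j/r)}.$$

We use the classical expansion $e^{\lambda\cos\theta}=\sum_{n\in\mathbb Z}B_{|n|}(\lambda)\cos n\theta$. Its coefficients are the modified Bessel functions of the first kind, and they satisfy $B_0(\lambda)\ge B_1(\lambda)\ge\dots\ge0$.

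Let $\chi\ne1$ have order $d$, and note that $d\ge p$. For a density $f$, choose a unit complex number $\zeta$, with argument $\theta$, such that $|\hat f(\chi)|=\mathbb E_x[f\,\mathrm{Re}(\zeta\chi)]$. The value $\chi(x)$ is uniform over the $d$'th roots of unity. Hence for every integer $2\le r\le d$,

$$\mathbb E_xe^{\lambda\mathrm{Re}(\zeta\chi)}=\sum_{n\in\mathbb Z}B_{|n|d}(\lambda)\cos(nd\theta)\le\sum_{n\in\mathbb Z}B_{|n|r}(\lambda)=\Phi_r(\lambda).$$

The variational formula for relative entropy now gives

$$\lambda|\hat f(\chi)|\le D(f)+\log\Phi_r(\lambda). \tag{4}$$

If $p\ge5$, take $r=4$. Then $\Phi_4(\lambda)=\cosh^2(\lambda/2)\le e^{\lambda^2/4}$. Optimizing (4) over $\lambda$ gives $|\hat f(\chi)|^2\le D(f)$, so $\mathrm{Sig}_i\le I_i$.

For the first claim, we associate with $f$ a distribution $\nu_f$ on $\mathbb Z_p$ such that

$$\mathrm{KL}(\nu_f\|\mathrm{unif})\le D(f),\qquad |\mathbb E_{j\sim\nu_f}\omega^j|\ge|\hat f(\chi)|.$$

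If $D(f)=0$, take the uniform distribution. If $D(f)\ge\log p$, take the point mass at $0$. Otherwise, take $\nu_f(j)\propto e^{\lambda\cos(2\pi j/p)}$, with $\lambda>0$ chosen so that its divergence from uniform equals $D(f)$. This is possible because the divergence moves continuously from $0$ toward $\log p$ as $\lambda$ grows. For this $\lambda$ and $r=p$, the right side of (4) equals $\lambda\,\mathbb E_{\nu_f}\cos(2\pi j/p)$, as required.

Now draw $L_i$, draw $J'\sim\nu_{f_i}$, and draw an independent uniform $U\in\mathbb Z_p$. Set $J=J'+U$ and $Y=(L_i,U)$. Then $J$ is uniform, $I(J;Y)\le I_i$, and

$$\mathbb E\big|\mathbb E[\omega^J\mid Y]\big|^2\ge\mathbb E|\hat f_i(\chi)|^2.$$

Hence $\mathrm{Sig}_i\le\rho_p(I_i)$. ∎

### A.4 Proof of Theorem 3

*Upper bound.* Consider the channel on $\mathbb Z_p$ with a uniform output $Y$ and posterior density $1+a\cos(2\pi(j-Y)/p)$, where $a\in[0,1]$. For $p\ge3$, its signal is $a^2/4$, and its information is at most $a^2/2$ by Lemma 6(c). For $p=2$, its signal is $a^2$ and its information is at most $a^2$. In both cases we obtain

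$$\rho_p(I)\ge\min\{I/2,\,1/4\}.$$

Thus $I\le\kappa\rho_p(I)$ for $\kappa=\max\{2,4I\}$. Lemmas 2 and 3, with $\rho_i=\rho_p(I)$, give the upper bound.

*Lower bound.* Take any channel on $\mathbb Z_p$ with information at most $I$, and let $\sigma=\mathbb E|\mathbb E[\omega^J\mid Y]|^2$. Apply it to the image of each share under a surjective homomorphism $\psi:G\to\mathbb Z_p$. For $\chi=\omega^{\psi}$ we have $\mathbb E|\hat h(\chi)|^2=\sigma^k$. By Pinsker's inequality,

$$|\hat h(\chi)|^2\le(\mathbb E_x|h-1|)^2\le2D(h).$$

Hence $I(S;L)\ge\sigma^k/2$, and we take the supremum over channels.

*Small information.* For $p\ge5$, the cosine channel has information $a^2/4+O(a^3)$. Together with the bound $\rho_p(I)\le I$ from Lemma 3, this gives $\rho_p(I)/I\to1$.

*Large information.* Let $J'$ have a distribution on $\mathbb Z_p$ with divergence $\Delta$ from uniform, and put $a=|\mathbb E\omega^{J'}|$. Choose a real $j_0$ with $a=\mathbb E\cos(2\pi(J'-j_0)/p)$, and represent $J'$ by an integer within $p/2$ of $j_0$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$,

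$$1-a^2\ge1-a\ge8\,\mathrm{Var}(J')/p^2 .$$

Add to $J'$ an independent variable uniform on $[-\frac12,\frac12]$. The sum has differential entropy $\log p-\Delta$ and variance $\mathrm{Var}(J')+\frac1{12}$. The Gaussian maximizes entropy for a given variance, so $\mathrm{Var}(J')+\frac1{12}\ge p^2e^{-2\Delta}/(2\pi e)$.

Apply this to the posteriors of a channel, and use Jensen's inequality:

$$1-\rho_p(I)\ge\frac4{\pi e}\,e^{-2I}-\frac2{3p^2}.$$

If $I\le\log(p/2)$, the subtracted term is at most $e^{-2I}/6$. The claim follows because $\frac4{\pi e}-\frac16>\frac14$. ∎

### A.5 Proof of Lemma 4

Let $\mu=\mathbb E_xF=\mathbb E_\ell H$. We may assume $\mu>0$, and then $\mathrm{Ent}(H)=\mu\,\mathbb E_\ell\varphi(H/\mu)$.

*Case $\mu\ge1/2$.* Put $u=f_\ell-1$, $v=F-1$ and $y=H(\ell)/\mu$. Then $\mathbb E_x[uv]=\mu(y-1)$, and

$$\mathbb E_x\big[(1+u/3)(1+\tau v)\big]=1-\tau+\tau\mu+\tfrac\tau3\,\mu(y-1)\le2\mu\big(1+\tfrac\tau6(y-1)\big).$$

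Here we used $1-\tau+\tau\mu\le\max\{1,\mu\}\le2\mu$. The Cauchy–Schwarz inequality therefore gives

$$\frac\mu2\cdot\frac{(y-1)^2}{1+\frac\tau6(y-1)}\le\mathbb E_x\left[\frac{u^2}{1+u/3}\cdot\frac{v^2}{1+\tau v}\right].$$

Average over $\tau$ and $\ell$. By Lemma 6(e), the left side is at least $\mathrm{Ent}(H)/2$. By Lemma 6(a) and (b), the right side is at most $\mathbb E_x[2\varepsilon\cdot2\varphi(F)]$. Hence $\mathrm{Ent}(H)\le8\,\mathbb E_x[\varepsilon\varphi(F)]$.

*Case $\mu<1/2$.* The function $H/\mu$ is the density, with respect to $Q$, of a mixture of the laws $W_x$ with weights proportional to $F(x)$. By convexity of relative entropy, $\mathrm{Ent}(H)\le\mathbb E_x[\varepsilon F]$.

Lemma 6(d) with $\lambda=1/8$ gives $F\le8\varphi(F)+1.07$. Jensen's inequality gives $\mathbb E_x\varphi(F)\ge\varphi(\mu)\ge\varphi(1/2)>0.15$. Hence

$$\mathrm{Ent}(H)\le8\,\mathbb E_x[\varepsilon\varphi(F)]+1.07\,I\le8\,\mathbb E_x[(\varepsilon+I)\varphi(F)].\qquad∎$$

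### A.6 Proof of Theorem 4

Let $Q_i,f_i,\varepsilon_i$ be the quantities of Section 4.2 for the $i$'th channel. For $T\subseteq[n]$, let $C_T=(S,(X_i)_{i\in T})$. With the convention $\max\emptyset=0$, define

$$K_T=\mathrm{KL}\Big(\text{law of }(L_i)_{i>\max T}\text{ given }C_T\ \Big\|\ \bigotimes_{i>\max T}Q_i\Big).$$

This is a function of $C_T$. The reference measure does not depend on $S$, so $I(S;L)\le\mathbb EK_\emptyset$.

Suppose that $|T|\le k-2$, and fix a value $c$ of $C_T$. For $i>\max T$, let

$$h_i(\ell_i,\dots,\ell_n)=\mathbb E\Big[\prod_{j\ge i}f_{j,\ell_j}(X_j)\ \Big|\ C_T=c\Big],\qquad h_{n+1}=1 .$$

This is the conditional density of $(L_i,\dots,L_n)$ with respect to $\bigotimes_{j\ge i}Q_j$, and $\mathbb E_{\ell_i}h_i=h_{i+1}$. Telescoping gives

$$K_T(c)=\sum_{i>\max T}\mathbb E_{\ell_{i+1},\dots,\ell_n}\mathrm{Ent}_{\ell_i}(h_i).$$

By the first assumption, $X_i$ is uniform given $C_T=c$. Hence $h_i=\mathbb E_x[f_{i,\ell_i}(x)F(x)]$, where

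$$F(x)=\mathbb E\Big[\prod_{j>i}f_{j,\ell_j}(X_j)\ \Big|\ C_T=c,\ X_i=x\Big].$$

Moreover, $\mathbb E_{\ell_{i+1},\dots,\ell_n}\varphi(F(x))=K_{T\cup\{i\}}(c,x)$. Lemma 4 now yields

$$K_T\le8\sum_{i>\max T}\mathbb E\big[(\varepsilon_i(X_i)+I_i)\,K_{T\cup\{i\}}\ \big|\ C_T\big]. \tag{5}$$

When $|T|=k-1$, we instead condition on all the shares and use convexity of relative entropy:

$$K_T\le\sum_{i>\max T}\mathbb E[\varepsilon_i(X_i)\mid C_T]. \tag{6}$$

Starting from $T=\emptyset$, apply (5) $k-1$ times and then apply (6). By the tower rule,

$$\mathbb EK_\emptyset\le8^{k-1}\sum_{i_1<\dots<i_k}\mathbb E\Big[\varepsilon_{i_k}(X_{i_k})\prod_{j<k}\big(\varepsilon_{i_j}(X_{i_j})+I_{i_j}\big)\Big].$$

By the second assumption, each expectation equals $2^{k-1}\prod_jI_{i_j}$. This proves the first claim. The second follows from $\binom nk\le(en/k)^k$ and $16e<44$. ∎

### A.7 Proof of Lemma 5 and Theorem 5

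The density of $P_{L\mid S=s}$ with respect to $P_L=\bigotimes_iQ_i$ is $h(s)$. Apply Lemma 1 with every $t_i=1/3$. Its denominator is at most $\max\{1,h\}\le(1+\sqrt h)^2$, so

$$\big(\sqrt{h(s)}-1\big)^2\le(a_1*\dots*a_k)(s).$$

Put $\bar a_i(x)=\mathbb E_{\ell_i}a_i(x)$. Taking expectations gives

$$\mathrm{Hel}^2(P_{L\mid S=s},P_L)\le(\bar a_1*\dots*\bar a_k)(s)\le\max_x\bar a_k(x)\cdot\prod_{i<k}\mathbb E_x\bar a_i .$$

Lemma 6(b) gives $\mathbb E_x\bar a_i\le2I_i$. For the remaining factor, let $u=f_k(x)-1\ge-1$, and note that $u^2/(1+u/3)\le3u_++\frac32u_-$. Since $\mathbb E_\ell u=0$, we have $\mathbb E_\ell u_+=\mathbb E_\ell u_-\le1$. Thus $\bar a_k\le9/2$, which proves Lemma 5.

We turn to the theorem, and fix an input. Because every $R$ is fresh, the arrays $Z^g$ are independent, and each is uniform subject to its sum. Write each $R$ as $Z^g-Y$. Every leaking value then becomes a function of the arrays, and these functions do not depend on the input. Let $P_0$ be the law of the leakage when the same functions are applied to independent, unconstrained uniform arrays.

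These functions have three properties.

1. A leaking value depends on at most one row of any given array, because the parents of a gate are distinct.
2. With the other arrays fixed, it is an affine function of that row. It is therefore uniform or constant when the row is uniform.
3. At most $9k$ leaking values depend on a given row. The node itself contributes $3k$: the entries of $R$, the entries of $Z^g$, and the partial sums. Each of its at most two children contributes at most $3k$: the operands, the entries of $Y$, and the entries of $R$.

Call two nodes adjacent if some leaking value depends on both of their arrays. A node can be adjacent only to its parents, its children, and the other parents of its children. Its degree is thus at most $6$, and the nodes can be partitioned into $7$ independent sets, of sizes $m_1,\dots,m_7$.

We pass from $P$ to $P_0$ by removing the sum constraints, one set at a time. In step $j$, condition on all arrays outside the $j$'th set. The leakage splits into independent parts: one for each node of the set, and a remainder whose law does not change.

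Consider a node of the set. Given its shares, its rows are independent, and each is uniform subject to its sum. The leakage attached to row $i$ is therefore the output of a channel applied to share $i$. When that share is uniform, so is the row. Information is subadditive over conditionally independent observations, so by properties 2 and 3 this channel has information at most $9kI$.

By Lemma 5, removing the node's constraint changes its part of the leakage by squared Hellinger distance at most

$$\delta=\tfrac92\,(18kI)^{k-1}.$$

Squared Hellinger distance is subadditive over products and jointly convex. Step $j$ therefore changes the law of the leakage by Hellinger distance at most $\sqrt{m_j\delta}$. By the triangle inequality,

$$\mathrm{Hel}(P,P_0)\le\sum_{j=1}^7\sqrt{m_j\delta}\le\sqrt{7m\delta}.$$

The same holds for $P'$, so $\mathrm{Hel}^2(P,P')\le28m\delta=126\,m\,(18kI)^{k-1}$. ∎

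## B Technical Lemmas

**Lemma 6.** *For every $y\ge0$:*

*(a) $2\varphi(y)=\mathbb E\,\dfrac{(y-1)^2}{1+\tau(y-1)}$.*

*(b) $2\varphi(y)\ge\dfrac{(y-1)^2}{1+(y-1)/3}=\dfrac{3(y-1)^2}{y+2}$.*

*(c) $\varphi(y)\le(y-1)^2$.*

*(d) $\lambda y\le\varphi(y)+e^\lambda-1$ for every real $\lambda$.*

*(e) If $\xi$ is a random variable with $0\le\xi\le\tau$, then $\varphi(y)\le\mathbb E\,\dfrac{(y-1)^2}{1+\xi(y-1)}$.*

**Proof.** Part (a) is Taylor's formula with integral remainder, since $\varphi(1)=\varphi'(1)=0$ and $\varphi''(y)=1/y$. At $y=0$, both sides equal $2$.

Part (b) follows from (a) by Jensen's inequality, because $t\mapsto1/(1+t(y-1))$ is convex and $\mathbb E\tau=1/3$. Part (c) follows from $\log y\le y-1$. For (d), the function $\lambda y-\varphi(y)$ is maximized at $y=e^\lambda$, where it equals $e^\lambda-1$.

For (e), suppose first that $y\ge1$. Replacing $\xi$ by $\tau$ can only decrease the fraction, so (a) applies. If $y<1$, the denominator is at most $1$, so (c) applies. ∎
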